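\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ \ }
\newcommand{\done}{\hfill$\Box$}
\begin{document}

\begin{center}
{\LARGE\bf Order Bounds in Robust Sector Synthesis for Polynomial Pairs
with Arbitrary Sector Angles}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.6cm
\noindent Abstract\quad Let $a(s)$ and $b(s)$ be real Hurwitz polynomials
of order $n$ whose phases differ by less than $\alpha+\beta$. We seek a
quotient $G$ of Hurwitz polynomials such that $G/a$ and $G/b$ are biproper,
with phases of modulus less than $\alpha$ and $\beta$. For
$\alpha=\beta=\pi/2$, the theorem of Yu and Wang provides a polynomial $G$
of order $n$. We show that order $n$ suffices for all $n$ exactly when both
angles are multiples of $\pi/2$. Let $\alpha',\beta'$ be the remainders of
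the angles on division by $\pi/2$, and let $k$ be the sum of the quotients.
If $\alpha'+\beta'\ge\pi/2$ and $n>k$, the required order is unbounded. If
$0<\alpha'+\beta'<\pi/2$ and $n\ge4k+2$, the worst-case additional order is
$n\log^2\bigl(2+\min(\alpha',\beta')/(\pi/2-\alpha'-\beta')\bigr)$, up to
factors depending only on $k$. For $\alpha=\pi/2$ and every
$0<\beta<\pi/2$, the worst-case total order is $2n-2$ or $2n-1$.

\medskip
\noindent Keywords\quad Robust Stability, Strict Positive Realness, Phase
Sector, Filter Order, Lower Bounds

\section{Introduction}

Strict positive realness (SPR) confines the phase of a stable transfer
function to $(-\pi/2,\pi/2)$. Adaptive identification leads to the task of
imposing this bound on a whole family of denominators with one filter
\cite{DB87}. Anderson et al.\ \cite{ADK90} characterized the convex
families that admit a rational filter. For stable ellipsoids of $n$-th
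order polynomials, a filter of order less than $2n$ exists \cite{BTV01}.
For stable segments, Yu and Wang \cite{YW02} showed that no increase of
order is needed: some $n$-th order polynomial $c$ makes both $c/a$ and $c/b$
SPR. A second proof appears in \cite{XXJ26}.

This theorem could be improved by enlarging the family or by changing the
specification. For interval families the first direction is now settled:
the analogous statement for monic polynomials holds exactly when $n\le9$
\cite{XDJ26,XDJ27}. We take up the second direction. A designer may want a
phase margin, or may want to divide the available phase unequally between
the two ratios. Such phase bounds are used, for example, in the robustness
analysis of \cite{RMC22}. This gives the following problem.

\textit{Let the phases of two $n$-th order Hurwitz polynomials $a(s)$ and
$b(s)$ differ by less than $\alpha+\beta$. What order must a filter $G(s)$
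have if the phases of $G/a$ and $G/b$ are to stay in $(-\alpha,\alpha)$ and
$(-\beta,\beta)$, respectively?}

The hypothesis is necessary, and it is sufficient when the order is free.
For $\alpha+\beta=\pi$ it says that the segment joining $a$ and $b$ is
stable. A solution factors $b/a$ into two sector-bounded functions, so the
problem is also related to the study of units as products of SPR functions
\cite{PD97}. We know of no earlier lower bounds on the order for general
angles.

This paper classifies all pairs $(\alpha,\beta)$. According to the
remainders of the angles modulo $\pi/2$, the worst-case additional order
for large $n$ is zero, linear in $n$, or infinite. In particular, the
theorem of Yu and Wang is isolated: at every other pair of angles near
$(\pi/2,\pi/2)$, the additional order grows at least linearly with $n$. The
main contributions are the lower bounds and the constructions that match
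them in the linear case.

Three ingredients come from earlier work. Lemma 1 adapts the first-failure
and contact-counting method of \cite{XXJ26,XDJ27}. Lemma 3 uses
Vyacheslavov's theorem on rational approximation of $|x|$ \cite{Vya75}.
Lemma 4 is Newman's integral estimate \cite{New64}, rewritten for phases.

\section{Main Results}

Let $H^n$ be the set of real Hurwitz polynomials of order $n$ with positive
leading coefficient, and let $j=\sqrt{-1}$. For $a\in H^n$, let
$\varphi_a(\omega)$ be the continuous argument of $a(j\omega)$ with
$\varphi_a(0)=0$. For $a,b\in H^n$, put
$$d(a,b)=\max_{\omega\in\mathbb R}|\varphi_b(\omega)-\varphi_a(\omega)|.$$
The maximum exists because the difference tends to $0$ at $\pm\infty$. The
ratio $b/a$ is SPR exactly when $d(a,b)<\pi/2$. The segment joining $a$ and
$b$ is stable exactly when $b(j\omega)/a(j\omega)$ is never negative, that
is, when $d(a,b)<\pi$.

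\head{Definition 1} Let $\alpha,\beta>0$ and $a,b\in H^n$, $n\ge1$. An
\emph{$(\alpha,\beta)$-filter of excess $m$}, or of order $n+m$, is a
quotient $G=c/h$ with $c\in H^{n+m}$, $h\in H^m$ and
$$d(c,ah)<\alpha,\qquad d(c,bh)<\beta .$$
Common factors are allowed. Let $M_n(\alpha,\beta)$ be the least $m$ such
that every pair $a,b\in H^n$ with $d(a,b)<\alpha+\beta$ has such a filter.
If there is no such $m$, put $M_n(\alpha,\beta)=\infty$.

\medskip
Clearly $M_n(\alpha,\beta)=M_n(\beta,\alpha)$. The theorem of \cite{YW02}
reads $M_n(\pi/2,\pi/2)=0$. We use two elementary properties.

\head{Property 1} Let $\Pi(\omega)$ be a complex polynomial of degree $N$
without real zeros, with $\Pi(-\omega)=\overline{\Pi(\omega)}$ for real
$\omega$ and $\Pi(0)>0$. Suppose its continuous argument, taken to be $0$
at $0$, tends to $l\pi/2$ at $+\infty$. Then
$\Pi(\omega)=c(j\omega)h(-j\omega)$ with $c\in H^{(N+l)/2}$ and
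$h\in H^{(N-l)/2}$, and the argument equals $\varphi_c-\varphi_h$.

\medskip
Indeed, $\Pi$ is a real polynomial in $s=j\omega$, and it suffices to
separate its roots in the two half-planes.

\head{Property 2} Put $a_\tau(s)=a(s+\tau)$. If $a,b\in H^n$ and $\tau>0$,
then $d(a_\tau,b_\tau)\le d(a,b)$, with strict inequality when $d(a,b)>0$.
Moreover $d(a_\tau,b_\tau)\to0$ as $\tau\to\infty$.

\medskip
This is the maximum principle for $\arg(b/a)$, which is harmonic in the
right half-plane and vanishes at infinity.

Throughout the paper we write
$$\alpha=p\frac\pi2+\alpha',\qquad \beta=q\frac\pi2+\beta',\qquad
p,q\in\{0,1,2,\dots\},\quad 0\le\alpha',\beta'<\frac\pi2,$$
$$k=p+q,\quad \sigma=\alpha+\beta,\quad \sigma'=\alpha'+\beta',\quad
\mu=\min(\alpha',\beta'),\quad \eta=\frac\pi2-\sigma'.$$
When $\eta>0$, put $\Lambda=\log\max(1,\mu/\eta)$.

\head{Theorem 1} There is an absolute constant $C$ such that the following
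hold for all $\alpha,\beta>0$.

(i) If $\sigma'=0$, then $M_n(\alpha,\beta)=0$ for every $n$.

(ii) If $0<\sigma'<\pi/2$ and $n\ge4k+2$, then
$$\frac{n}{C(k+1)^2}\log^2\Bigl(2+\frac\mu\eta\Bigr)\le M_n(\alpha,\beta)
\le Cn\log^2\Bigl(2+\frac\mu\eta\Bigr).$$

(iii) If $\sigma'\ge\pi/2$, then $M_n(\alpha,\beta)=0$ for $n\le k$, and
$M_n(\alpha,\beta)=\infty$ for $n>k$.

\medskip
In two cases we also obtain the leading constant.

\head{Theorem 2} Let $n\ge1$.

(i) If $\alpha=k\pi/2$ with $k\ge1$, and $0<\beta<\pi/2$, then
$$n-2k\le M_n(\alpha,\beta)\le n-1 .$$

(ii) If $\alpha,\beta>0$ and $\alpha+\beta<\pi/2$, then, with an absolute
constant $C$,
$$\Bigl|\sqrt{M_n(\alpha,\beta)/n}-\Lambda/\pi\Bigr|\le C .$$

The proofs rest on seven lemmas. Lemmas 1--3 construct filters, and Lemmas
4--7 give the lower bounds.

\head{Lemma 1} Suppose $\alpha$ is a positive multiple of $\pi/2$. Then
$M_n(\alpha,\pi/2)=0$, and $M_n(\alpha,\beta)\le n-1$ for $0<\beta<\pi/2$.

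\head{Proof} Let $0<\beta\le\pi/2$ and $d(a,b)<\alpha+\beta$. Put $N=n$ if
$\beta=\pi/2$, and $N=3n-2$ otherwise.

Let $V_\nu$ be the space of complex forms of degree $\nu$ in
$(\cos\theta,\sin\theta)$. As spaces of functions, $V_\nu\subset
V_{\nu+2}$. A nonzero element of $V_\nu$ has at most $\nu$ zeros in
$[0,\pi)$, counted with multiplicity. Put $\hat
a(\theta)=\cos^n\theta\,a(j\tan\theta)\in V_n$, and define $\hat b$ in the
same way. Their continuous arguments $A,B$, with $A(0)=B(0)=0$, are odd and
increase by $n\pi$ when $\theta$ increases by $\pi$. Set
$$L=\max(A-\alpha,B-\beta),\qquad U=\min(A+\alpha,B+\beta),$$
$$\lambda^-_\theta(z)=\im(ze^{-jL(\theta)}),\qquad
\lambda^+_\theta(z)=-\im(ze^{-jU(\theta)}).$$
Then $0<U-L\le2\beta\le\pi$. For $w\in V_N$, the functions
$\lambda^\pm_\theta(w(\theta))$ have period $\pi$. Call $w$ \emph{strict}
if both are positive everywhere. This means that $w$ has no zeros and has
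an argument $\gamma$ with $L<\gamma<U$.

Since $L(-\theta)=-U(\theta)$, the form $\overline{w(-\theta)}$ is strict
whenever $w$ is. Adding the two gives a strict form that is
\emph{symmetric}, meaning $w(-\theta)=\overline{w(\theta)}$. Its argument
$\gamma$ is odd and $\gamma(\theta+\pi)=\gamma(\theta)+n\pi$, so
$\gamma(\pi/2)=n\pi/2$. Write $w=\cos^N\theta\,\Pi(\tan\theta)$. Property 1
then gives a filter of excess $(N-n)/2$. It therefore suffices to find a
strict form.

\emph{First failure.} Suppose there is none. The set of $\tau\ge0$ for
which $(a_\tau,b_\tau)$ has a strict form is open. It contains all large
$\tau$, since $\hat a_\tau$ is then strict by Property 2. Replace $(a,b)$
by $(a_\tau,b_\tau)$ for the largest $\tau$ outside this set. There is still
no strict form. However, a limit of normalized symmetric strict forms gives
a symmetric $w\ne0$ in $V_N$ with $\lambda^\pm_\theta(w(\theta))\ge0$.

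Write $w=g_0u$, where $g_0$ is a real form and $u\in V_\nu$ has coprime
real and imaginary parts. Then $u$ has no zeros. Let
$\theta_1,\dots,\theta_\rho\in[0,\pi)$ be the points where $g_0$ changes
sign. The number $N-\nu-\rho$ is even and nonnegative. Put
$g=\pm\prod_i\sin(\theta-\theta_i)$, with the sign chosen so that
$gg_0\ge0$. Then $gu\in V_N$ and $\lambda^\pm_\theta(gu)\ge0$.

Because $g$ changes sign at $\theta_i$, both functionals vanish on
$u(\theta_i)$, and so $U-L=\pi$ there. Hence $\rho=0$ if $\beta<\pi/2$.
Also, if $\rho=0$, then $gu$ is real at $\theta=0$, because $gu/|gu|$
agrees with $w/|w|$ off a discrete set.

Let $X$ be the set of $\theta\in[0,\pi)$ at which $\lambda^+_\theta(gu)$ or
$\lambda^-_\theta(gu)$ vanishes.

\emph{There are many contacts.} At $\theta\in X$, a functional that
vanishes on $gu$ also vanishes on $u$. It is therefore a nonzero real
multiple of $z\mapsto\im(z\overline{u(\theta)})$. If both functionals
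vanish, then $U-L=\pi$ and they coincide.

The real-linear map $v\mapsto\im(v\bar u)$ sends $V_N$ into the real forms
of degree $N+\nu$. By coprimality, its kernel consists of the products of
$u$ with real forms of degree $N-\nu$. Its rank is thus
$(2N+2)-(N-\nu+1)=N+\nu+1$, so it is onto. If $|X|\le N+\nu+1$,
interpolation gives $v\in V_N$ such that $\lambda^\pm_\theta(v)>0$ wherever
$\lambda^\pm_\theta(gu)=0$. By compactness $gu+\varepsilon v$ is then strict
for small $\varepsilon>0$, which is impossible. Therefore
\begin{equation}\label{many}
|X|\ge N+\nu+2 .
\end{equation}

\emph{There are few contacts.} Consider the three real forms
$$\im(e^{-j\alpha}u\overline{\hat a}),\qquad
\im(e^{-j\beta}u\overline{\hat b}),\qquad
\im(e^{j\beta}u\overline{\hat b})$$
of degree $n+\nu$. Replacing $\alpha$ by $-\alpha$ changes at most the sign
of the first. The last two agree up to sign when $\beta=\pi/2$.

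Let $\theta_0\in X$ with $g(\theta_0)\ne0$. Near $\theta_0$, the form $gu$
has a continuous argument $\gamma$ with $|\gamma-A|\le\alpha$ and
$|\gamma-B|\le\beta$. One of these is an equality at $\theta_0$, and the
corresponding real form vanishes there without changing sign.

That form is not identically zero. Otherwise $\arg u-A$, or $\arg u-B$,
would be constant. Now $\arg u$ changes by at most $\nu\pi$ over a period,
since $u$ is a product of $\nu$ linear forms and a constant. Hence
$\nu\ge n$, and so $\rho=0$ for either choice of $N$. Then $\gamma$ is
defined and continuous everywhere. We have $\gamma(0)=0$, because $gu$ is
real at $0$ and $|\gamma(0)|\le\beta$. Thus $\gamma-A$, or $\gamma-B$,
vanishes identically, which contradicts the equality at $\theta_0$.

If $\beta<\pi/2$, every point of $X$ is therefore a multiple zero of a
nonzero form from the list. Since $\nu\le3n-2$,
$$|X|\le\tfrac32(n+\nu)<3n+\nu=N+\nu+2 .$$
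If $\beta=\pi/2$, only two forms occur. The functions $\arg u-A$ and $\arg
u-B$ decrease by at least $(n-\nu)\pi$ over a period. Each nonzero form thus
has at least $n-\nu$ sign changes, and at most $\nu$ other zeros. Hence
$|X|\le\rho+2\nu\le N+\nu$. Both cases contradict (\ref{many}).\done

\head{Lemma 2} Suppose $p,q\ge0$ are integers, $a,b\in H^n$ and
$d(a,b)<(p+q)\pi/2$. Then some $u\in H^n$ satisfies $d(a,u)\le p\pi/2$ and
$d(u,b)\le q\pi/2$. Each inequality is strict when its right side is
positive.

\head{Proof} Take $u=b$ if $q=0$, and $u=a$ if $p=0$. Otherwise Lemma 1
gives $b^*\in H^n$ with $d(a,b^*)<(p+q-1)\pi/2$ and $d(b^*,b)<\pi/2$. Apply
induction on $q$ to the pair $(a,b^*)$.\done

\head{Lemma 3} There is an absolute constant $C_0\ge1$ with the following
property. Suppose $\alpha,\beta>0$, $\sigma<\pi/2$, $a,b\in H^\nu$ and
$d(a,b)<\sigma$. Then there are an integer $r\le(\Lambda/\pi+C_0)^2$ and
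$c,h\in H^{r\nu}$ such that $\chi=\varphi_c-\varphi_h$ satisfies
$$|\chi|<\alpha,\qquad|\varphi_b-\varphi_a-\chi|<\beta .$$

\head{Proof} Replacing $c/h$ by $bh/(ac)$ interchanges the two angles and
increases $r$ by one. We may therefore assume $\mu=\alpha\le\beta$. Then
$\alpha<\pi/4$, and
$$\delta:=\frac{\tan\eta}{3\tan\alpha}\ge\frac{\eta}{4\mu}.$$

By \cite{Vya75}, there is an absolute constant $C_1\ge1$ such that, for
every $N\ge1$, the best uniform approximation of $|x|$ on $[-1,1]$ by
quotients of real polynomials of degree at most $N$ has error at most
$C_1e^{-\pi\sqrt N}$. The best approximant is unique, hence even. Take the
least $N\ge1$ with $C_1e^{-\pi\sqrt N}\le\delta$. Then
\begin{equation}\label{size}
\sqrt{N-1}\le(\Lambda+\log(4C_1))/\pi .
\end{equation}
Adding $2\delta$ to the approximant gives $y=y_1/y_2$ with
$|x|+\delta\le y\le|x|+3\delta$ on $[-1,1]$. Here $y_1,y_2$ are even
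polynomials of degree at most $N$, positive on $[-1,1]$. Define the odd
function
$$S(x)=\frac{x(y+1)}{y+x^2}.$$
For $0\le x<1$ we have $S\ge0$ and
$$0<1-S=\frac{(1-x)(y-x)}{y+x^2}\le\frac{3\delta(1-x)}{x+3\delta}.$$

For $|t|<\sigma$, put $x=\tan\eta\tan t\in(-1,1)$ and
$\kappa(t)=\arctan(S(x)\tan\alpha)$. Let $0\le t<\sigma$. Then
$0\le\kappa<\alpha$. Since $\alpha+\eta<\pi/2$, we have
$3\delta>\tan^2\eta$, and therefore
$$\tan(\alpha-\kappa)\le(1-S)\tan\alpha\le\frac{(1-x)\tan\eta}{x+3\delta}
<\frac{(1-x)\tan\eta}{x+\tan^2\eta}=\tan(\sigma-t).$$
Thus $-\beta\le-\alpha<t-\kappa<\beta$. By oddness, $|\kappa(t)|<\alpha$
and $|t-\kappa(t)|<\beta$ for all $|t|<\sigma$.

Write $b(j\omega)a(-j\omega)=E(\omega)+jO(\omega)$. The polynomial $E$ is
even, positive and of degree $2\nu$, and $O$ is odd and of smaller degree.
Substitute $x=(O/E)\tan\eta$ in
$$\Pi=E^{N+2}\bigl[y_1+x^2y_2+jx(y_1+y_2)\tan\alpha\bigr].$$
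The result is a polynomial in $\omega$ of degree $2\nu(N+2)$ with positive
real part. Its argument is $\kappa(\varphi_b-\varphi_a)$, which tends to $0$
at infinity. Property 1 gives $c,h\in H^{(N+2)\nu}$, and (\ref{size})
gives the bound on $r$.\done

\head{Lemma 4} Suppose $c,h\in H^\nu$, $\chi=\varphi_c-\varphi_h$ and
$\sin\alpha\ne0$. Then
$$\int_0^\infty\left|\log\left|\frac{\sin(\alpha+\chi(\omega))}
{\sin(\alpha-\chi(\omega))}\right|\right|\frac{d\omega}\omega\le\pi^2\nu .$$

\head{Proof} The polynomial
$P(\omega)=\im(e^{-j\alpha}c(j\omega)h(-j\omega))$ has degree at most
$2\nu$, and $P(0)\ne0$. The quotient of sines has modulus
$|P(-\omega)/P(\omega)|$. A root $z$ of $P$ contributes at most
$$\int_0^\infty\log\left|\frac{\omega+|z|}{\omega-|z|}\right|
\frac{d\omega}\omega=2\int_0^1\log\frac{1+t}{1-t}\,\frac{dt}t=\frac{\pi^2}2$$
to the integral.\done

\head{Lemma 5} If $\eta>0$, then
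$$n+M_n(\alpha,\beta)\ge\frac{\Lambda^2}{\pi^2}
\Bigl\lfloor\frac n{k+1}\Bigr\rfloor .$$
If $\eta\le0$ and $n>k$, then $M_n(\alpha,\beta)=\infty$.

\head{Proof} Put $K=k+1$, so that $\sigma=K\pi/2-\eta$. We may assume
$n\ge K$. For $0<\varepsilon<1$, $R>1$ and $1\le l\le n/K$, take
$$a=(s+1)^{n-Kl}\prod_{i=1}^l(1+\varepsilon s/R^i)^K,\qquad
b=(s+1)^{n-Kl}\prod_{i=1}^l(\varepsilon+s/R^i)^K .$$
For $\omega>0$, the phase difference $\psi=\varphi_b-\varphi_a$ equals
$\sum_i\psi_0(\omega/R^i)$, where
$$\psi_0(\omega)=K\Bigl(\frac\pi2-\arctan\frac\varepsilon\omega
-\arctan\varepsilon\omega\Bigr).$$
This function is positive, tends to $0$ at $0$ and at $\infty$, and
satisfies
\begin{equation}\label{lead}
K\pi/2-K\varepsilon(\omega+1/\omega)\le\psi_0(\omega)\le
K\pi/2-2K\arctan\varepsilon .
\end{equation}
If $c/h$ is a filter of excess $m$ for this pair, put
$\chi=\varphi_c-\varphi_{ah}$. Then
\begin{equation}\label{corridor}
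\psi-\beta<\chi<\alpha .
\end{equation}
In both cases below $\alpha'>0$, so Lemma 4 applies to $\chi$ with
$\nu=n+m$.

First let $\eta>0$. There is nothing to prove unless $\eta<\mu$. By symmetry
assume $\mu=\alpha'$, which is less than $\pi/4$. Take $l=\lfloor
n/K\rfloor$ and $\varepsilon=\eta/K$. Then $2K\arctan\varepsilon>\eta$, so
$\max\psi_0<\sigma$. As $R\to\infty$, we have $d(a,b)\to\max\psi_0$. Fix
$R$ so large that $d(a,b)<\sigma$ and the $l$ intervals
$\{R^ie^t:|t|\le\Lambda\}$ are disjoint.

On each of these intervals, (\ref{lead}) and (\ref{corridor}) show that
$\delta=\alpha-\chi$ satisfies
$$0<\delta<\sigma-\psi\le\eta(e^t+e^{-t}-1)\le\eta e^{|t|}\le\mu .$$
Using $\delta\cot\delta\ge\mu\cot\mu$ and $\cos2\mu\ge0$, we obtain
$$\left|\frac{\sin(\alpha+\chi)}{\sin(\alpha-\chi)}\right|
=\sin2\mu\cot\delta-\cos2\mu
\ge(1+\cos2\mu)\frac\mu\delta-\cos2\mu\ge\frac\mu\delta\ge
e^{\Lambda-|t|}.$$
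Each interval therefore contributes at least $\Lambda^2$ to the integral in
Lemma 4. Hence $l\Lambda^2\le\pi^2(n+m)$.

Now let $\eta\le0$. Put $\zeta=(\pi/2-\beta')/2$, so that
$0<\zeta<\alpha'$. Take $l=1$. By (\ref{lead}), $d(a,b)<\sigma$ for every
$\varepsilon$. On the interval where
$K\varepsilon(\omega/R+R/\omega)\le\zeta$, inequalities (\ref{lead}) and
(\ref{corridor}) place $\chi'=\chi-p\pi/2$ in $(\zeta,\alpha')$. There
$$\left|\frac{\sin(\alpha+\chi)}{\sin(\alpha-\chi)}\right|
=\frac{\tan\alpha'+\tan\chi'}{\tan\alpha'-\tan\chi'}
\ge1+\frac{\tan\zeta}{\tan\alpha'} .$$
The logarithmic length of this interval tends to infinity as
$\varepsilon\to0$. By Lemma 4, no single $m$ serves all these pairs.\done

\medskip
Lemma 5 gives nothing when $\eta>0$ and $\mu/\eta$ is small. For that range
we construct pairs whose phase difference reaches its maximum at many
frequencies.

\head{Lemma 6} Suppose $0<\sigma'<\pi/2$. Let $l\ge1$ be an integer with
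$T:=n-kl\ge1$. Then there are coprime $a,b\in H^n$ such that
$\psi=\varphi_b-\varphi_a$ has the following
properties.\footnote{For $k=0$ and $n=1$, the construction with
$\omega_1=1$ gives, up to positive factors, $a=1+s/x$ and $b=1+xs$, where
$x=\sec\sigma+\tan\sigma$.}

(i) $d(a,b)=\sigma$, and $\psi=\sigma$ at $T$ distinct frequencies
$\omega_1,\dots,\omega_T>0$.

(ii) If $k\ge1$, there are $2l$ real points at which, in increasing order,
the inequalities $\psi\ge k\pi/2-\sigma'$ and $\psi\le-(k\pi/2-\sigma')$
hold alternately.

\head{Proof} Let $f\in H^l$ have even and odd parts $f_e,f_o$. For
$0<\varepsilon<1$, put
$$a_0=(f_e+\varepsilon f_o)^k,\qquad b_0=(\varepsilon f_e+f_o)^k .$$
By the Hermite--Biehler theorem these polynomials belong to $H^{kl}$. They
are coprime because $f_e$ and $f_o$ are. Let
$\psi_0=\varphi_{b_0}-\varphi_{a_0}$.

On the imaginary axis, $(\varepsilon f_e+f_o)/(f_e+\varepsilon f_o)$ has
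positive real part. Hence $|\psi_0|\le k\pi/2<\sigma$. There are $2l$ points
at which $\varphi_f$ is an odd multiple of $\pi/4$. At these points
$\tan\varphi_f=\pm1$ alternately, and
$\psi_0=\pm k(\pi/2-2\arctan\varepsilon)$. Choose $\varepsilon$ with
$2k\arctan\varepsilon<\sigma'$. Near the positive frequency where
$\varphi_f=\pi/4$, we can then pick distinct $\omega_1,\dots,\omega_T>0$
with
\begin{equation}\label{cell}
k\pi/2-\sigma'<\psi_0(\omega_i)<\sigma .
\end{equation}
The two bounds in (\ref{cell}) are consecutive points of the set
$\Gamma=\{\pm\sigma\}+\pi\mathbb Z$.

Since $\sin2\sigma\ne0$, there is a real polynomial $Y$ with
$$\Pi_0(\omega):=b_0(j\omega)a_0(-j\omega)
=e^{j\sigma}Y(-\omega)+e^{-j\sigma}Y(\omega).$$
Put $W(\omega)=\prod_i(\omega-\omega_i)$ and
$$\Pi(\omega)=e^{j\sigma}W(-\omega)^2Y(-\omega)
+e^{-j\sigma}W(\omega)^2Y(\omega).$$
Thus $\Pi$ is obtained by multiplying the two coordinates of $\Pi_0$, in the
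real basis $e^{\pm j\sigma}$, by nonnegative weights. A weight vanishes only
at $\pm\omega_i$. There the other weight is positive, and both coordinates
are nonzero by (\ref{cell}).

Consequently $\Pi$ has no real zeros. The lines $e^{\pm j\sigma}\mathbb R$
cut the plane into four closed sectors, and $\Pi(\omega)$ lies in each of
them that contains $\Pi_0(\omega)$. So
$\psi:=\psi_0+\operatorname{Arg}(\Pi/\Pi_0)$ is the continuous argument of
$\Pi$ with $\psi(0)=0$. It lies in each closed interval between consecutive
points of $\Gamma$ that contains $\psi_0$. This gives $|\psi|\le\sigma$ and
the inequalities in (ii). Since $\Pi(\omega_i)\in e^{j\sigma}\mathbb R$, it
also gives $\psi(\omega_i)=\sigma$.

At infinity $\Pi/\Pi_0\sim\omega^{2T}$, so $\Pi$ has degree $2n$ and
$\psi\to0$. By Property 1, $\Pi=b(j\omega)a(-j\omega)$ with $a,b\in H^n$.

Finally, let $g$ be a real common factor of $a$ and $b$. The even polynomial
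$|g(j\omega)|^2$ divides $\Pi$, hence $W^2Y$. Having no real zeros, it
divides $Y(\omega)$ and $Y(-\omega)$, hence $\Pi_0$. As $g$ is Hurwitz, it
follows that $g$ divides $a_0$ and $b_0$. Thus $g$ is constant.\done

\head{Lemma 7} Suppose $0<\sigma'<\pi/2$.

(i) If $\alpha',\beta'>0$, then $M_n(\alpha,\beta)\ge n/2-2k$.

(ii) If $\alpha'=0$ and $q=0$, then $M_n(\alpha,\beta)\ge n-2k$.

(iii) If $\alpha'=0$, then $M_n(\alpha,\beta)\ge\lfloor n/(2k+1)\rfloor$.

\head{Proof} We may assume that the claimed bound is positive and that
$m=M_n(\alpha,\beta)$ is finite. Take $a,b,\psi,T,W$ from Lemma 6 and its
proof, with $l=1$ in (i) and (ii), and $l=\lfloor n/(2k+1)\rfloor$ in
(iii). Write $\mathbf a=a(j\omega)$ and $\mathbf b=b(j\omega)$.

By Property 2, each pair $(a_\tau,b_\tau)$ with $\tau>0$ has a filter $c/h$
of excess $m$. Normalize the polynomials $c(j\omega)h(-j\omega)$ by positive
constants, and let $\tau\to0$ along a subsequence. The limit is a polynomial
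$w\ne0$ of degree at most $n+2m$ with $w(-\omega)=\overline{w(\omega)}$.

The phases $\varphi_c-\varphi_h-\varphi_{a_\tau}$ are bounded. Along a
further subsequence they converge at one point of each component of
$\{\omega\in\mathbb R:w(\omega)\ne0\}$, and hence locally uniformly on this
set. Their limit $\chi$ is a continuous argument of $w\bar{\mathbf a}$ on
this set, and
\begin{equation}\label{weak}
|\chi|\le\alpha,\qquad|\psi-\chi|\le\beta .
\end{equation}
Define the real polynomials
\begin{align*}
P&=\im(e^{-j\alpha}w\bar{\mathbf a})=-|w\mathbf a|\sin(\alpha-\chi),\\
Q&=\im(e^{-j\beta}\mathbf b\bar w)=-|w\mathbf b|\sin(\beta-\psi+\chi),\\
D&=\im(e^{-j\sigma}\mathbf b\bar{\mathbf a})
=-|\mathbf a\mathbf b|\sin(\sigma-\psi).
\end{align*}
By (\ref{weak}), the quantities $\alpha-\chi$ and $\beta-\psi+\chi$ are
nonnegative. Their sum $\sigma-\psi$ is $O((\omega-\omega_i)^2)$ near
$\omega_i$, where $\psi$ attains its maximum. Therefore
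$$P=W^2P_1,\qquad Q=W^2Q_1,\qquad D=W^2D_1,$$
where $P_1,Q_1$ have degree at most $2m+2kl$ and $D_1$ has degree at most
$2kl$. Also $D_1\ne0$, since $D(0)\ne0$.

(i) Any complex numbers $x,y,z$ satisfy
$\im(y\bar x)z=\im(y\bar z)x+\im(z\bar x)y$. With $x=e^{j\alpha}\mathbf a$,
$y=e^{-j\beta}\mathbf b$ and $z=w$, this gives
\begin{equation}\label{cramer}
D_1w=e^{j\alpha}Q_1\mathbf a+e^{-j\beta}P_1\mathbf b .
\end{equation}
Replacing $\omega$ by $-\omega$ and conjugating leaves $w$, $\mathbf a$ and
$\mathbf b$ unchanged. Apply this to (\ref{cramer}) and eliminate $w$
between the two identities:
\begin{align*}
&\bigl[e^{j\alpha}Q_1(\omega)D_1(-\omega)
-e^{-j\alpha}Q_1(-\omega)D_1(\omega)\bigr]\mathbf a\\
&\qquad+\bigl[e^{-j\beta}P_1(\omega)D_1(-\omega)
-e^{j\beta}P_1(-\omega)D_1(\omega)\bigr]\mathbf b=0 .
\end{align*}
The brackets have degree at most $2m+4k$. If $2m+4k<n$, both vanish, because
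$a$ and $b$ are coprime. Since $\alpha'>0$, the numbers $e^{\pm j\alpha}$
are linearly independent over $\mathbb R$, so $Q_1=0$. Likewise $P_1=0$.
Then (\ref{cramer}) gives $w=0$, a contradiction. Thus $m\ge n/2-2k$.

In (ii) and (iii), $2\alpha$ is a multiple of $\pi$. Hence $P$ is even or
odd, and it is divisible by $W(\omega)^2W(-\omega)^2$. If $P\ne0$, then
$4T\le2n+2m$, that is, $m\ge n-2kl$. This is the bound in (ii). It also
implies the bound in (iii), where $n-2kl\ge l$. So assume $P=0$. Then $\chi$
is locally constant, with values in $\alpha+\pi\mathbb Z$.

(ii) The function $\psi$ takes the value $\alpha-\pi/2\in[0,\sigma]$. Since
$\beta<\pi/2$, there is an open interval on which the distance from $\psi$
to $\alpha+\pi\mathbb Z$ exceeds $\beta$. This contradicts (\ref{weak}).

(iii) The identity $P=0$ reads
$w(\omega)a(-j\omega)=e^{2j\alpha}w(-\omega)a(j\omega)$. Since $a(s)$ and
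$a(-s)$ are coprime, $\mathbf a$ divides $w$. Thus $w$ has at most $2m$ real
zeros.

At a point where $\psi\ge k\pi/2-\sigma'$, we have
$\psi-\beta\ge\alpha-2\beta'>\alpha-\pi$. So (\ref{weak}) forces
$\chi=\alpha$ at all nearby points where $w\ne0$. In the same way,
$\chi=-\alpha$ near a point where $\psi\le-(k\pi/2-\sigma')$. By Lemma
6(ii), $\chi$ changes value at least $2l-1$ times, and each change requires
a zero of $w$. Hence $m\ge l$.\done

\head{Proof of Theorems 1 and 2} Theorem 1(i) follows from Lemma 2. In
Theorem 1(iii), the case $n>k$ is Lemma 5. If $n\le k$, every pair in $H^n$
has $d(a,b)<n\pi/2\le k\pi/2$. Lemma 2 then gives a filter of excess $0$,
since $\alpha',\beta'>0$.

Now let $0<\sigma'<\pi/2$ and $d(a,b)<\sigma$. If $k=0$, Lemma 3 gives the
filter $ac/h$, and so
\begin{equation}\label{upper}
M_n(\alpha,\beta)\le n(\Lambda/\pi+C_0)^2 .
\end{equation}
If $k\ge1$, apply Lemma 1 with the angles $k\pi/2$ and $\sigma'$. It gives
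$v\in H^{2n-1}$ and $h\in H^{n-1}$ with
$$d(v,ah)<k\pi/2,\qquad d(v,bh)<\sigma'.$$
Apply Lemma 2 to $(ah,v)$ to obtain $u\in H^{2n-1}$. If $\alpha',\beta'>0$,
apply Lemma 3 to $(v,bh)$ with the angles $\alpha',\beta'$, and call the
resulting quotient $c_1/h_1$. If $\alpha'=0$, take $c_1/h_1=1$, and if
$\beta'=0$, take $c_1/h_1=bh/v$. Let $\chi=\varphi_{c_1}-\varphi_{h_1}$. The
phase $\gamma$ of $G=uc_1/(hh_1)$ satisfies
$$\gamma-\varphi_a=(\varphi_u-\varphi_{ah})+\chi,\qquad
\varphi_b-\gamma=(\varphi_v-\varphi_u)+(\varphi_{bh}-\varphi_v-\chi).$$
The four terms on the right are bounded in modulus by $p\pi/2$, $\alpha'$,
$q\pi/2$ and $\beta'$, strictly whenever the bound is positive. Thus $G$ is
an $(\alpha,\beta)$-filter of excess at most $n+2n(\Lambda/\pi+C_0)^2$.

For $n\ge4k+2$, Lemma 7(i), Lemma 7(iii) and symmetry give
$M_n\ge n/(4k+2)$. Hence $n+M_n\le(4k+3)M_n$, and Lemma 5 yields
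$$M_n(\alpha,\beta)\ge\max\Bigl\{\frac n{4k+2},\
\frac{n\Lambda^2}{2\pi^2(k+1)(4k+3)}\Bigr\}.$$
The ratio of $1+\Lambda^2$ to $\log^2(2+\mu/\eta)$ lies between two positive
absolute constants. This proves Theorem 1(ii).

Theorem 2(i) combines Lemma 1 with Lemma 7(ii). For $k=0$, Lemma 5 gives
$\sqrt{M_n/n}\ge\Lambda/\pi-1$. Together with (\ref{upper}), this proves
Theorem 2(ii).\done

\head{Remark 1} The value $\infty$ in Theorem 1(iii) means that no uniform
bound exists. Each individual pair with $d(a,b)<\sigma$ has a filter.
Indeed, $(b/a)^{\alpha/\sigma}$ is analytic and nonzero on the closed unit
disc of $z=(1-s)/(1+s)$. If $F$ is a Taylor polynomial of this function of
sufficiently high degree, then $G=aF$ is a filter. This is the familiar idea
of approximating an intermediate phase; compare \cite{ADK90}.

\head{Remark 2} Three consequences concern stable segments only.
\begin{itemize}
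\item If $\alpha+\beta=\pi$ and $\alpha\ne\pi/2$, the hypothesis is exactly
that of \cite{YW02}. Yet the required order is unbounded for every $n\ge2$.
\item If $\pi/4\le\alpha=\beta<\pi/2$, the required order is unbounded for
every $n\ge1$.
\item If $\alpha=\pi/2$ and $\beta<\pi/2$, the worst-case order is $2n-2$ or
$2n-1$, however close $\beta$ is to $\pi/2$.
\end{itemize}

\head{Remark 3} The bilinear transformation preserves orders, products and
the phase of a ratio of two stable polynomials of equal order. Both theorems
therefore hold for real Schur polynomials, with $d$ measured on the unit
circle.

\section{Conclusions}

For pairs with phase difference below $\alpha+\beta$, synthesis without any
increase of order is possible for all $n$ exactly when both angles are
multiples of $\pi/2$. For other angles and large $n$, the worst-case excess
is linear in $n$ if the two remainders sum to less than $\pi/2$, and infinite
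otherwise. In the linear case, its dependence on the remainders has been
determined up to factors depending only on $k$. We have not determined the
best dependence on $k$, nor which of $n-2$ and $n-1$ equals
$M_n(\pi/2,\beta)$ for $\beta<\pi/2$.

\end{document}
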